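Claude

*Autonomous unpublished manuscript*

Article

# Penalty Thresholds of the Three-Block Alternating Direction Method for Stable Principal Component Pursuit

**Abstract:** Stable principal component pursuit separates a low-rank matrix and a sparse matrix from noise of Frobenius norm at most $\delta$. Its most direct solver is the alternating direction method with three blocks and a penalty $\beta$. Tao and Yuan left the convergence of this solver open in 2011. For data of norm larger than $\delta$, let $\hat Y$ be the optimal multiplier and put $\kappa=\beta\delta/\|\hat Y\|_F$. We prove that the method converges globally if $\kappa\le2$ and locally if $\kappa<4$. For every $\kappa>4$ and every update order, we construct a very large instance on which it fails to converge from zero, although the instance has the standard weight, a unique solution and a strict dual certificate. Global convergence for $2<\kappa\le4$ remains open. We also determine the exact penalty range for general convex three-block problems that have a primal–dual solution and one $\mu$-strongly convex block: the method converges globally whenever $\beta\le4\mu$, and the constant $4$ cannot be increased.

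**Keywords:** stable principal component pursuit; alternating direction method; three-block splitting; convergence threshold

## 1. Introduction

Many data matrices have the form $M=L_0+S_0+Z_0$, with $L_0$ of low rank, $S_0$ sparse and $\|Z_0\|_F\le\delta$. Candès et al. [1] showed that convex programming separates the first two terms under incoherence assumptions when there is no noise. Zhou et al. [2] treated noise by means of stable principal component pursuit:

$$
\begin{aligned}&\text{minimize}&&\|L\|_*+\lambda\|S\|_1\\&\text{subject to}&&L+S+Z=M,\quad\|Z\|_F\le\delta .\end{aligned}\tag{1}
$$

Wright et al. [3] extended exact recovery to several components with decomposable norms, and You and Wan [4] studied the stability of that extension. With two components, their program is

$$
\begin{aligned}&\text{minimize}&&\lambda_1\|L\|_{(1)}+\lambda_2\|S\|_{(2)}\\&\text{subject to}&&L+S+Z=M,\quad\|Z\|_F\le\delta .\end{aligned}\tag{2}
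$$

These stability theorems concern the exact minimizer, which still has to be computed. The experiments in [4] apply the alternating direction method (ADM) to the augmented Lagrangian of the noiseless problem. That problem has two blocks, for which convergence is classical [5]. The noise in (1) and (2) is a third block. Tao and Yuan [6] proposed updating the three blocks in turn, under the name ASALM. They found the method efficient and left its convergence open.

Chen et al. [7] later showed that three-block ADM can diverge on a system of linear equations, but their example is not an instance of (1). Convergence can be secured by changing the algorithm [8,9] or by rewriting (1) with two blocks [10]. For the unchanged method, it is known when all blocks are strongly convex [11], and when one of the three is [12–14]. These results restrict the penalty to a small multiple of the modulus of strong convexity. Lin et al. [15] allow every penalty when the last block is $\frac12\|Z\|_F^2$. None of these hypotheses holds for the noise constraint in (1). To our knowledge, both the question of [6] and the exact range of penalties with one strongly convex block have remained open.

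In this paper, we find that exact range and answer the question of [6]. The method can fail on (1), and an explicit bound on the penalty prevents the failure. Section 2 states the results. Section 3 contains the main lemmas, and Section 4 proves the theorems. Section 5 gives numerical values for the smallest example, and Section 6 concludes.

## 2. Notations and Main Results

### 2.1. Notations

All spaces are real, Euclidean and finite-dimensional. We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the operator, nuclear and Frobenius norms. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. In the proofs, $|X|$ abbreviates the Euclidean (Frobenius) norm and $X\cdot Y$ the inner product. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2|\cdot|^2$ is convex. The point $\operatorname{prox}_f(W)$ is the minimizer of $f(X)+\frac12|X-W|^2$.

For closed proper convex functions $f_1,f_2,f_3$, consider

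$$
\text{minimize } f_1(X_1)+f_2(X_2)+f_3(X_3)\quad\text{subject to } X_1+X_2+X_3=M.\tag{3}
$$

ADM with penalty $\beta>0$ is the iteration

$$
\begin{aligned}
X_i^k&=\operatorname{prox}_{f_i/\beta}\Big(M+\beta^{-1}Y^{k-1}-\sum_{l<i}X_l^k-\sum_{l>i}X_l^{k-1}\Big),\qquad i=1,2,3,\\
Y^k&=Y^{k-1}+\beta\,(M-X_1^k-X_2^k-X_3^k).
\end{aligned}\tag{4}
$$

Problems (1) and (2) have the form (3), with one $f_j$ equal to the indicator function of the ball of radius $\delta$. We allow all six orders of $L,S,Z$.

**Definition 1 (KKT Point).** *A KKT point of (3) is a tuple $(\hat X_1,\hat X_2,\hat X_3,\hat Y)$ with $\sum_i\hat X_i=M$ and $\hat Y\in\partial f_i(\hat X_i)$ for each $i$.*

When KKT points exist, they are exactly the pairs formed by any solution of (3) and any solution of its dual.

**Definition 2 (Certified Pair).** *Let $U,V$ contain the singular vectors of $L_0$ for its nonzero singular values, and let $T=\{UA+BV^T\}$ be the tangent space at $L_0$. Let $\Omega$ be the space of matrices supported within the support of $S_0$. The pair $(L_0,S_0)$ is certified if $T\cap\Omega=\{0\}$ and some $Y$ satisfies*

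$$
\mathcal P_TY=UV^T,\quad \mathcal P_\Omega Y=\lambda\operatorname{sgn}(S_0),\quad\|\mathcal P_{T^\perp}Y\|<\tfrac12,\quad\|\mathcal P_{\Omega^\perp}Y\|_\infty<\tfrac\lambda2 .
$$

A certified pair satisfies the hypotheses of the stability theorem of [4] for two components.

### 2.2. Main Results

We begin with the general problem.

**Theorem 1.** *Let $j\in\{1,2,3\}$ and $\mu>0$.*

*(a) Suppose that (3) has a KKT point and that $f_j$ is $\mu$-strongly convex. If $0<\beta\le4\mu$, then (4) converges to a KKT point from every starting point.*

*(b) If $\beta>4\mu$, there is such a problem in $\mathbb R^2$, with a unique KKT point, for which (4) is unbounded from almost every starting point.*

For Problem (2), the curvature of the noise ball takes the place of strong convexity.

**Theorem 2.** *Consider (2) with any two norms, $\lambda_1,\lambda_2>0$ and $\|M\|_F>\delta>0$. All KKT points have the same multiplier $\hat Y\ne0$. For every update order, the following hold.*

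*(a) If $\beta\delta\le2\|\hat Y\|_F$, then (4) converges to a KKT point from every starting point.*

*(b) If $\beta\delta<4\|\hat Y\|_F$, then every KKT point has a neighborhood from which (4) converges to a KKT point.*

*If both norms majorize the Frobenius norm, then $\beta\delta\le2\min(\lambda_1,\lambda_2)$ implies the condition in (a).*

Thus, for the norms in [4], any fixed penalty works once the noise bound is small enough. For (1), the form of the two subdifferentials also gives $\|\hat Y\|_F^2\ge\max\{\operatorname{rank}\hat L,\ \lambda^2\,\#\operatorname{supp}\hat S\}$.

The next theorem shows that the constant $4$ in Theorem 2(b) is optimal already for (1).

**Theorem 3.** *Fix $\kappa>4$, $\beta>0$, $\varepsilon>0$ and an update order. There are $n$, $\delta>0$ and an $n\times n$ matrix $M=L_0+S_0+Z_0$ with $\|Z_0\|_F=\delta$ such that, for $\lambda=1/\sqrt n$:*

*(a) The pair $(L_0,S_0)$ is certified, $(L_0,S_0,Z_0)$ is the unique solution of (1), and $\beta\delta=\kappa\|\hat Y\|_F$.*

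*(b) We have $\operatorname{rank}L_0\le\varepsilon n$, $\#\operatorname{supp}S_0\le\varepsilon n^2$ and $\delta\le\varepsilon\min(\|L_0\|_F,\|S_0\|_F)$.*

*(c) When (4) is started with all variables zero, the sequence $(L^k,S^k)$ does not converge.*

## 3. Main Lemmas

Dividing the $f_i$ and $Y^k$ by $\beta$ reduces (4) to the case $\beta=1$, which we assume throughout this section. Fix a KKT point. At iteration $k\ge1$, put

$$
x_i=X_i^k-\hat X_i,\quad y=Y^k-\hat Y,\quad d_i=X_i^k-X_i^{k-1},\quad r=x_1+x_2+x_3 .
$$

A superscript minus denotes the value at the previous iteration, and $[Q]=Q-Q^-$. Then (4) gives $y=y^--r$ and

$$
\hat Y+p_i\in\partial f_i(X_i^k),\qquad p_1=y+d_2+d_3,\quad p_2=y+d_3,\quad p_3=y.\tag{5}
$$

Let $F=\sum_i\big(f_i(X_i^k)-f_i(\hat X_i)-\hat Y\cdot x_i\big)$. By convexity,

$$
0\le F\le\sum_ip_i\cdot x_i.\tag{6}
$$

The first lemma adds two familiar quantities: a squared distance to the solution, as in [12–14], and the augmented Lagrangian, as in [15]. Their weights were found by a frequency-domain analysis in the manner of [16]. The verification below is elementary.

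**Lemma 1.** *Fix $j$ and write $z=x_j$. There is a positive definite quadratic form $Q_j$ in $(x_1,x_2,x_3,y,d_3)$ with the following property. At every iteration $k\ge2$ at which*

$$
p_j\cdot z\ge\tfrac14|z|^2,\tag{7}
$$

*the energy $\mathcal E=F+Q_j$ satisfies $[\mathcal E]\le-\Delta_j$, where*

$$
\begin{aligned}
\Delta_1&=\tfrac12|d_1|^2+\tfrac12|d_2-\tfrac12z|^2+\tfrac32|d_3+\tfrac12z|^2,\\
\Delta_2&=\tfrac12|d_1+\tfrac12z^-|^2+\tfrac18|d_2|^2+\tfrac34|d_3-\tfrac12z|^2,\\
\Delta_3&=\tfrac12|d_1-\tfrac12z^-|^2+\tfrac12|d_2+\tfrac12z^-|^2+\tfrac14|d_3|^2 .
\end{aligned}
$$

**Proof.** Put $v=x_2+x_3$, $\sigma=d_2+d_3$ and $\rho=d_1+d_2+d_3$. Monotonicity of the subdifferentials and (7) give

$$
\tfrac12|z|^2\le2\sum_ip_i\cdot x_i=2y\cdot r+2(r-v)\cdot\sigma+2x_2\cdot d_3 .
$$

Since $2y\cdot r=-[|y|^2]-|r|^2$ and $2v\cdot\sigma=[|v|^2]+|\sigma|^2$, we obtain

$$
[|y|^2+|v|^2]\le-|r|^2-|\sigma|^2+2r\cdot\sigma+2x_2\cdot d_3-\tfrac12|z|^2 .
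$$

By convexity, $[F]\le\sum_ip_i\cdot d_i=y\cdot\rho+\frac12|\rho|^2-\frac12\sum_i|d_i|^2$. Using $y\cdot\rho=[r\cdot y]+r\cdot r^-$, this becomes

$$
[F-r\cdot y+\tfrac12|r|^2]\le|r|^2-\tfrac12\sum_i|d_i|^2 .
$$

Let $\mathcal E_0=F+|y-\frac12r|^2+\frac14|r|^2+|v|^2$. The sum of the two inequalities is

$$
[\mathcal E_0]\le-\tfrac12\sum_i|d_i|^2-|\sigma|^2+2r\cdot\sigma+2x_2\cdot d_3-\tfrac12|z|^2.\tag{8}
$$

Monotonicity between consecutive iterations in (5), for $i=3$ and $i=2$, gives

$$
r\cdot d_3\le0,\qquad r\cdot d_2\le d_2\cdot(d_3-d_3^-).\tag{9}
$$

*Case $j=1$.* Since $x_2=r-z-x_3$, (9) gives

$$
2x_2\cdot d_3\le-2z\cdot d_3-[|x_3|^2]-|d_3|^2 .
$$

We also have

$$
r\cdot\sigma\le d_2\cdot(d_3-d_3^-)\le\tfrac12|\sigma|^2-\tfrac12[|d_3|^2],\qquad r\cdot\sigma=z\cdot\sigma+\tfrac12[|v|^2]+\tfrac12|\sigma|^2 .
$$

Use these last two relations in (8) with weights $\frac32$ and $\frac12$. The result is $[\mathcal E]\le-\Delta_1$, where

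$$
\mathcal E=F+|y-\tfrac12r|^2+\tfrac14|r|^2+\tfrac34|v|^2+|x_3|^2+\tfrac34|d_3|^2 .
$$

*Case $j=2$.* By (9), $2r\cdot\sigma\le\frac32d_2\cdot(d_3-d_3^-)+\frac12r\cdot d_2$. Moreover, $r\cdot d_2=[r\cdot z]-\rho\cdot z^-$. Put $\psi=d_3-\frac12z$. Substitution in (8), with $z=z^-+d_2$, gives

$$
[\mathcal E_0-\tfrac12r\cdot z+\tfrac34|z|^2]\le-\tfrac12|d_1+\tfrac12z^-|^2-\tfrac78|d_2|^2-\tfrac32d_2\cdot\psi^--\tfrac32|\psi|^2 .
$$

Now $-\frac32d_2\cdot\psi^-\le\frac34|d_2|^2+\frac34|\psi^-|^2$. Hence $[\mathcal E]\le-\Delta_2$, where

$$
\mathcal E=F+|y-\tfrac12r|^2+\tfrac14|r-z|^2+|v|^2+\tfrac12|z|^2+\tfrac34|\psi|^2 .
$$

*Case $j=3$.* By (9), $2r\cdot\sigma\le2d_2\cdot(d_3-d_3^-)-\frac12r\cdot d_3$. Moreover,

$$
r\cdot d_3=[r\cdot z]-\rho\cdot z^-,\qquad x_2\cdot d_3=[x_2\cdot z]-d_2\cdot z^- .
$$

Put $\psi=d_2+\frac12z^-$. Substitution in (8), with $z=z^-+d_3$, gives

$$
\begin{aligned}
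&[\mathcal E_0+\tfrac12r\cdot z-2x_2\cdot z-\tfrac14|z|^2+z\cdot d_3]\\
&\qquad\le-\tfrac12|d_1-\tfrac12z^-|^2-\tfrac32|\psi|^2-2\psi\cdot d_3^--\tfrac54|d_3|^2 .
\end{aligned}
$$

Now $-2\psi\cdot d_3^-\le|\psi|^2+|d_3^-|^2$. Hence $[\mathcal E]\le-\Delta_3$, where

$$
\mathcal E=F+|y-\tfrac12r|^2+\tfrac14|r+z|^2+|x_2|^2+\tfrac14|z|^2+|d_3+\tfrac12z|^2 .
$$

In each case, the five squares in $\mathcal E$ vanish together only if $x_1,x_2,x_3,y,d_3$ all vanish. $\square$

**Lemma 2.** *Suppose that (7) holds for all $k\ge2$. Then the iterates are bounded and all their cluster points are KKT points. If (7) also holds for all $k\ge2$ with one of these cluster points as the reference point, then the iterates converge to it.*

**Proof.** By Lemma 1 and (6), the iterates are bounded and $\Delta_j\to0$. Thus $d_j\to0$. For $i\ne j$, we have $d_i=\pm\frac12z+o(1)$, with a sign independent of $k$. For each fixed $l$, it follows that

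$$
x_i^{k+l}-x_i^k=\pm\tfrac l2z^k+o(1).
$$

The left side is bounded independently of $l$, so $z^k\to0$. Therefore all $d_i$ tend to zero, and so does $r-r^-$. In the same way, $y^{k+l}-y^k=-l\,r^k+o(1)$ forces $r^k\to0$. Subdifferentials have closed graphs, so (5) shows that every cluster point is a KKT point.

Now take the given cluster point as the reference point. By (6), its energy tends to zero along a subsequence. By Lemma 1, that energy is nonincreasing, so it tends to zero. $\square$

The counterexamples come from two lines and a disc in the plane. Fix $\kappa>4$ and $j$, and let $a<b$ be the other two indices. Let $t,\nu$ be an orthonormal basis of $\mathbb R^2$. For $0\le\alpha\le\pi/6$, put

$$
e_a=t\cos\alpha+\nu\sin\alpha,\quad e_b=-t\cos\alpha+\nu\sin\alpha,\quad e_j=t,\quad\gamma=\cos2\alpha .
$$

Let $G_a,G_b$ be the orthogonal projections onto $\mathbb Re_a,\mathbb Re_b$. Let $\Pi$ be the projection onto the disc of radius $\kappa$ about the origin, and put $G_j(w)=\Pi((\kappa+1)\nu+w)-\kappa\nu$. Consider the recursion

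$$
w_i^k=y^{k-1}-\sum_{l<i}x_l^k-\sum_{l>i}x_l^{k-1},\qquad x_i^k=G_i(w_i^k),\qquad y^k=y^{k-1}-\sum_lx_l^k .\tag{10}
$$

We write it as $\xi^k=\Phi_\alpha(\xi^{k-1})$, where $\xi=(x_1,x_2,x_3,y)$.

This is (4) with $M=0$. The functions $f_a,f_b$ are the indicators of the two lines, and $f_j(x)=-\nu\cdot x$ on the disc $|x+\kappa\nu|\le\kappa$, with $f_j=+\infty$ elsewhere. For $\alpha>0$, the only KKT point is $0$. Indeed, $\hat Y$ is orthogonal to both lines and so vanishes; then $\hat X_j$ minimizes $f_j$ and vanishes; then $\hat X_a=\hat X_b=0$.

Put $c=1/\kappa$ and $\theta=1/(1+c)$. The derivative of $G_j$ at $0$ is $\theta\,tt^T$. Hence $D\Phi_\alpha(0)$ is the iteration (4) for the *linearized problem*, in which $f_j$ equals $\frac c2|x|^2$ on $\mathbb Rt$ and $+\infty$ elsewhere. For $\alpha>0$, this problem also has $0$ as its only KKT point. As in [7], we examine the eigenvalues.

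**Lemma 3.** *For all small $\alpha>0$, the nonzero eigenvalues of $D\Phi_\alpha(0)$ are $\zeta_1,\bar\zeta_1,\zeta_3$, where $|\zeta_1|>1$ and $\zeta_3$ is real. As $\alpha\to0$, we have $\zeta_1\to1$ and $\zeta_3\to\theta$.*

**Proof.** The number $1$ is not an eigenvalue, since the KKT point is unique. For $\zeta\ne0,1$, we seek a solution $\xi^k=\zeta^k\xi$. Put $s=1-1/\zeta$. Then $x_i=\chi_ie_i$ for scalars $\chi_i$, and $d_i=sx_i$, $sy=-r$. Conditions (5) read $e_i\cdot p_i=0$ for $i\ne j$ and $e_j\cdot p_j=c\chi_j$.

Let $\Gamma$ be the Gram matrix of $e_1,e_2,e_3$, and let $\Gamma_+$ be its strictly upper triangular part. Let $E_{jj}$ be the $j$th diagonal matrix unit. It follows that $\zeta$ is an eigenvalue exactly when

$$
\det(\Gamma-s^2\Gamma_++csE_{jj})=0 .
$$

Put $u=1-s^2$ and $\phi=\Gamma_{12}\Gamma_{13}\Gamma_{23}=\gamma(1+\gamma)/2$. As a polynomial in $u$, $\det(\Gamma-s^2\Gamma_+)$ is quadratic, with constant term $1$ and leading coefficient $\phi$. It vanishes at $u=1$ because $\Gamma$ is singular. It therefore equals $(1-u)(1-\phi u)$. The $(j,j)$ cofactor is $1-\gamma^2u$. Since $u=(2\zeta-1)/\zeta^2$, the equation becomes

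$$
(\zeta-1)\big(\zeta^2-\phi(2\zeta-1)\big)+c\zeta\big(\zeta^2-\gamma^2(2\zeta-1)\big)=0.\tag{11}
$$

At $\alpha=0$, the roots are $1,1,\theta$. For $\alpha>0$, the left side is positive on $[1,\infty)$.

For a cubic $a_3\zeta^3-a_2\zeta^2+a_1\zeta-a_0$, the roots satisfy

$$
\mathcal D:=a_3^2\prod_{i<l}(1-\zeta_i\zeta_l)=a_3(a_3-a_1)+a_0(a_2-a_0).
$$

In (11), the coefficients are $a_3=1+c$, $a_2=1+2\phi+2c\gamma^2$, $a_1=3\phi+c\gamma^2$ and $a_0=\phi$. Thus

$$
\frac{\mathcal D}{1-\gamma}=(1+\gamma)c^2-\Big(\frac\gamma2-(1-\gamma^2)(2+\gamma)\Big)c+\frac{(1-\gamma)(2+\gamma)^2}{4}.\tag{12}
$$

As $\alpha\to0$, this tends to $2c(c-\frac14)<0$. For small $\alpha$, the two roots near $1$ therefore have product larger than $1$. They cannot be real, since (11) has no root in $[1,\infty)$. So they are conjugate and have modulus larger than $1$. $\square$

A nonlinear orbit could still converge by landing on the stable manifold. The last lemma excludes this for the starting point that we need.

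**Lemma 4.** *There are $K\ge1$ and $\alpha_0>0$, depending only on $\kappa$, with the following property. Let $0<\alpha<\alpha_0$ and $R\ge4K/(1-\gamma)$. Start (10) at*

$$
x_a^0=-2Re_a,\quad x_b^0=-Re_b,\quad x_j^0=-\kappa\nu,\quad y^0=-\nu.\tag{13}
$$

*Then $|w_a^k|<2R$ and $|w_b^k|<R$ for all $k\ge1$, and $(x_a^k,x_b^k)$ does not converge.*

**Proof.** *Step 1: bounds.* Let $O(1)$ denote a vector bounded in terms of $\kappa$ alone. We always have $|x_j^k|\le2\kappa$. Put $\omega^k=y^k-x_b^k$. By (10),

$$
w_a^k=\omega^{k-1}+O(1),\quad w_b^k=y^{k-1}-G_a\omega^{k-1}+O(1),\quad y^k=(I-G_b)w_b^k+O(1).
$$

Hence $\omega^k=(I-2G_b)w_b^k+O(1)$ and $y^k=(I-G_b)\omega^k+O(1)$. The last relation also holds for $k=0$. Consequently,

$$
w_b^k=(I-G_a-G_b)\omega^{k-1}+O(1).
$$

Both $I-2G_b$ and $\gamma^{-1}(I-G_a-G_b)=\nu\nu^T-tt^T$ are orthogonal matrices. So there is $K\ge1$ such that

$$
\big||\omega^k|-\gamma|\omega^{k-1}|\big|\le K,\quad|w_a^k|\le|\omega^{k-1}|+K,\quad|w_b^k|\le\gamma|\omega^{k-1}|+K.\tag{14}
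$$

Since $|\omega^0|\le R+1$ and $\gamma(R+1)+K<R$, induction gives the stated bounds. In particular, the orbit is bounded.

*Step 2: if $(x_a^k,x_b^k)$ converges, then $\xi^k\to0$.* In that case, $p_j=y+o(1)$ and $d_j=r-r^-+o(1)$. The monotonicity inequality $d_j\cdot(p_j-p_j^-)\ge0$ gives

$$
|r|^2+|r-r^-|^2\le|r^-|^2+o(1).
$$

Take a subsequence along which $|r^k|$ tends to $\bar r=\limsup|r^k|$. By induction on $l$, we have $r^k-r^{k-l}\to0$ along it for every fixed $l$. Then $|y^k-y^{k-l}|\to l\bar r$, and boundedness forces $\bar r=0$. Thus $x_j^k$ converges too. By (5), every cluster point is a KKT point, so $\xi^k\to0$.

*Step 3: uniform decay of convergent orbits.* We use the usual cone dichotomy. Suppose that a matrix $A$ has no eigenvalue with modulus in $[\varrho_1,\varrho_2]$, where $0<\varrho_1<\varrho_2$. Then there are a norm and $\eta>0$ such that every sequence with $\|\xi^{k+1}-A\xi^k\|\le\eta\|\xi^k\|$ satisfies one of the following:

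- $\|\xi^{k+1}\|\le\varrho_1\|\xi^k\|$ for all $k$;
- $\|\xi^k\|\ge C\varrho_2^k$ for some $C>0$ and all large $k$.

To see this, split the space into its two spectral subspaces. Choose norms in which $A$ has norm at most $\varrho_1-\eta$ on the first and multiplies norms by at least $\varrho_2+\eta$ on the second. Take the maximum of the two norms. If a term is nonzero and its second component is at least as large as its first, this persists and the second alternative holds. Otherwise the first holds.

Fix $\theta<\theta_1<\theta_2<1$. By Lemma 3, for small $\alpha>0$ the dichotomy applies to $D\Phi_\alpha(0)$ and $[\theta_1,1]$. So every orbit that tends to $0$ is $O(\theta_1^k)$.

By continuity, the spectrum of $D\Phi_0(0)$ lies in $\{0,\theta,1\}$. Apply the dichotomy to this matrix and $[\theta_1,\theta_2]$. We obtain a norm and $\epsilon_0>0$, independent of small $\alpha>0$, with the following property. If an orbit of $\Phi_\alpha$ tends to $0$ and satisfies $\|\xi^k\|\le\epsilon_0$ for all $k\ge k_0$, then

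$$
\|\xi^{k+1}\|\le\theta_1\|\xi^k\|\qquad(k\ge k_0).\tag{15}
$$

*Step 4: passage to $\alpha=0$.* Suppose that the lemma fails. By Step 2, there are a sequence $\alpha\to0$ and admissible values $R\to\infty$ for which the orbit of (13) tends to $0$. Let $k_\alpha$ be the last index with $\|\xi^k\|>\epsilon_0$.

By (14), $|\omega^{k-1}|\le2(|\omega^k|+K)$. Since $|\omega^0|\to\infty$, we have $k_\alpha\to\infty$. Step 1 also shows that $\xi^{k_\alpha+l}$ stays bounded for every fixed integer $l$. A diagonal subsequence now gives a two-sided orbit $(\xi^k)_{k\in\mathbb Z}$ of $\Phi_0$. It satisfies $\|\xi^0\|\ge\epsilon_0$, and by (15) it tends to $0$ as $k\to+\infty$. We show that no such orbit exists.

At $\alpha=0$, both lines equal $\mathbb Rt$. Immediately after an update of $x_a$ or $x_b$, the current value of $y-x_1-x_2-x_3$ is orthogonal to $t$. If $j>1$, this gives $t\cdot w_j^k=t\cdot x_j^{k-1}$. If $j=1$, it gives $t\cdot y^k=0$ for all $k$. Hence $t\cdot r^k=0$, and the same identity follows.

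Put $s_k=t\cdot x_j^k$ and $u_k=1+\nu\cdot y^k$. Then

$$
x_j^k+\kappa\nu=\Pi\big(s_{k-1}t+(\kappa+u_{k-1})\nu\big),\qquad u_k-u_{k-1}=-\nu\cdot x_j^k\ge\frac{s_k^2}{2\kappa}.
$$

The inequality follows from $|x_j^k+\kappa\nu|\le\kappa$. We also have $|s_k|\le|s_{k-1}|\le\kappa$.

If some $s_l\ne0$, then $u_k\to-\infty$ as $k\to-\infty$. This implies $|s_k|\le\kappa^2/|\kappa+u_{k-1}|\to0$, which contradicts $|s_k|\ge|s_l|$ for $k\le l$. So all $s_k$ vanish.

The recursion now shows that $u_k>0$ implies $u_{k-1}=u_k$. Since $u_k\to1$, we get $u_k=1$ and $x_j^k=0$ for all $k$. Then (10) gives $y^k=0$ and $x_b^k=-x_a^k=x_b^{k-1}$. The orbit is constant and tends to $0$, which contradicts $\|\xi^0\|\ge\epsilon_0$. $\square$

## 4. Proofs of the Theorems

### 4.1. Proof of Theorem 1

Scale to $\beta=1$. In (a), we then have $\mu\ge\frac14$. Strong monotonicity of $\partial f_j$ gives (7) for every KKT point, and Lemma 2 applies.

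In (b), we have $\mu<\frac14$. Take the linearized problem with $c=\mu$ and small $\alpha>0$. Its function $f_j$ is $\mu$-strongly convex. By Lemma 3, its iteration is a linear map of spectral radius larger than $1$. The starting points with bounded orbits therefore form a proper subspace. $\square$

**Remark 1.** Theorem 1 covers the problem of minimizing $\sum_i g_i(u_i)$ subject to $\sum_iA_iu_i=M$, which is the setting of [12–14]. Assume that the $g_i$ are closed, proper and convex, that a KKT point exists, that $g_j$ is $\mu$-strongly convex, and that the other two $A_i$ are injective. The vectors $A_iu_i^k$ follow (4) with $f_i(X)=\min\{g_i(u):A_iu=X\}$, and $f_j$ is $\mu/\|A_j\|^2$-strongly convex. Moreover, $u_j^k$ is the continuous image of the subgradient in (5) under $\nabla g_j^*\circ A_j^T$. Hence ADM converges if $\beta\|A_j\|^2\le4\mu$. The example in Theorem 1(b) has this form, with three scalar unknowns and two equations.

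### 4.2. Proof of Theorem 2

The norms are finite and coercive, so KKT points exist. Since $|M|>\delta$, a solution has $\hat L\ne0$ or $\hat S\ne0$. If $\hat L\ne0$, then

$$
|\hat Y||\hat L|\ge\hat Y\cdot\hat L=\lambda_1\|\hat L\|_{(1)}>0,
$$

and similarly for $\hat S$. Thus $\hat Y\ne0$. If the norms majorize the Frobenius norm, we also get $|\hat Y|\ge\min(\lambda_1,\lambda_2)$, which proves the last assertion.

The vector $\hat Y$ is normal to the ball at $\hat Z$, so $\hat Z=\delta\hat Y/|\hat Y|$. This holds for every solution and every multiplier. Hence $\hat Z$ and the direction of $\hat Y$ are unique. The length of $\hat Y$ is unique because $\hat Y\cdot(M-\hat Z)$ equals the positive optimal value.

Scale to $\beta=1$, and let $j$ be the position of $Z$. If $P$ is normal to the ball at $Z$ and $Z'$ lies in the ball, then

$$
P\cdot(Z-Z')\ge\frac{|P|}{2\delta}|Z-Z'|^2 .
$$

Apply this at $Z^k$ and at $\hat Z$, and add the results:

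$$
p_j\cdot z\ge\frac{|\hat Y+p_j|+|\hat Y|}{2\delta}\,|z|^2.\tag{16}
$$

If $\delta\le2|\hat Y|$, then (16) implies (7) for every KKT point. Lemma 2 proves (a).

If $\delta<4|\hat Y|$, then (16) implies (7) whenever $|p_j|\le2|\hat Y|-\delta/2$, and this bound is positive. One iteration of (4) is a Lipschitz map that fixes every KKT point. So $|p_j^k|\le C\sqrt{\mathcal E^{k-1}}$ for $k\ge2$ and a constant $C$. By (6), $\mathcal E^1$ is arbitrarily small when the starting point is close enough to the given KKT point. Lemma 1 then shows by induction that (7) holds and $\mathcal E^k\le\mathcal E^1$ for all $k\ge2$.

Inequality (7) depends on the reference point only through $\hat Y$ and $\hat Z$, which are unique. Lemma 2 therefore proves (b). $\square$

**Remark 2.** Theorem 2 also applies to compressive measurements $\mathcal QL+\mathcal QS+Z=M$, where $\mathcal Q$ is linear and onto and the subproblems are solved exactly. The functions $X\mapsto\min\{\|W\|_{(i)}:\mathcal QW=X\}$ are norms. Under the condition in Theorem 2(a), the sequences $\mathcal QL^k$ and $\mathcal QS^k$ therefore converge, and every cluster point of $(L^k,S^k)$ is a solution.

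### 4.3. Proof of Theorem 3

We construct a plane of matrices in which ADM for (1) coincides with (10).

**A. A plane adapted to the nuclear norm.** Let $q$ be a prime and $\ell\ge2$. Let $N$ be the incidence matrix of points and hyperplanes in the projective space of dimension $\ell$ over $\mathbb F_q$. Its order is $m=qh+1$, where $h=(q^\ell-1)/(q-1)$. Each row and each column contains $h$ ones. With $J$ denoting the all-ones matrix,

$$
(N-\tfrac hmJ)(N-\tfrac hmJ)^T=q^{\ell-1}(I-\tfrac1mJ).
$$

The plane spanned by $J$ and $N$ has two orthonormal bases:

$$
W=\frac Jm,\quad W'=\frac{N-\frac hmJ}{|N-\frac hmJ|};\qquad\Sigma=\frac{N-J}{\sqrt{m(m-h)}},\quad\Sigma'=\frac N{\sqrt{mh}} .
$$

The matrices $W$ and $W'$ have orthogonal column spaces and orthogonal row spaces. The $m-1$ nonzero singular values of $W'$ are equal. Also $W\cdot\Sigma=-\cos2\alpha$, where $0<\alpha<\pi/4$ and

$$
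\tfrac1{q+1}\le\sin^22\alpha=\tfrac hm<\tfrac1q.\tag{17}
$$

**B. A lift adapted to the $\ell_1$ norm.** Let $g$ be a power of $2$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $g$, so that $H=H^T$ and $H^2=I$. Put

$$
D=g^m,\qquad p=g^{h+1},\qquad n=m(m-h)g^{m+h+1}.
$$

For a point $i$ and a hyperplane $l$, define orthogonal matrices of order $D$ by

$$
U_i=\bigotimes_{f=1}^mH^{\mathbf 1\{f=i\}},\qquad V_l=\bigotimes_{f=1}^mH^{1-N_{fl}} .
$$

The product $U_iV_l^T$ has exactly $m-h-1+2N_{il}$ tensor factors equal to $H$, and its other factors are identities. So each of its rows has $g^{m-h-1+2N_{il}}$ nonzero entries, all of the same modulus.

Let $\tilde U_i=U_i\otimes\mathbf 1_p/\sqrt p$ and $\tilde V_l=V_l\otimes\mathbf 1_p/\sqrt p$, where $\mathbf 1_p$ is the all-ones column of length $p$. These matrices have orthonormal columns. For an $m\times m$ matrix $X$, let $\iota X$ be the block matrix

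$$
\iota X=D^{-1/2}\big(X_{il}\,\tilde U_i\tilde V_l^T\big)_{i,l},
$$

padded with zeros from order $mDp$ to order $n$.

The map $\iota$ is a linear isometry. It repeats every singular value $D$ times and divides it by $\sqrt D$. The matrices $\iota\Sigma$ and $\iota\Sigma'$ have disjoint supports, and within each of them the nonzero entries have equal moduli. Their supports have sizes $nD$ and $nD\Lambda_S^2$, where $\Lambda_S=g\sqrt{h/(m-h)}$. With $\Lambda_L=\sqrt{m-1}$ and $\lambda=1/\sqrt n$, we obtain

$$
\begin{aligned}
\|s\,\iota W+s'\iota W'\|_*&=\sqrt D\,(|s|+\Lambda_L|s'|),\\
\lambda\|s\,\iota\Sigma+s'\iota\Sigma'\|_1&=\sqrt D\,(|s|+\Lambda_S|s'|).
\end{aligned}\tag{18}
$$

The lifted plane is invariant under singular value thresholding, entrywise thresholding and projection onto Frobenius balls centered at zero. If it contains $M$ and the starting point, it therefore contains all iterates of (4).

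**C. The instance.** Choose $q$ so large that (17) implies $\alpha<\alpha_0$. By (17), $\alpha$ is bounded below independently of $\ell$. We may therefore fix $R\ge\kappa/\varepsilon$ that is admissible in Lemma 4 for every $\ell$. Then choose $\ell$ and $g\ge1/\varepsilon$ so large that

$$
\Lambda_L\sin\alpha\ge3R,\qquad\Lambda_S\sin\alpha\ge3R.\tag{19}
$$

Let $j$ be the position of $Z$, and let $a<b$ be the positions of the two components. Let $e_a,e_b$ be $\iota W,\iota\Sigma$ in the order of their updates. Let $e_a',e_b'$ be the corresponding primed matrices. Since $e_a\cdot e_b=-\cos2\alpha$, the lifted plane has an orthonormal basis $t,\nu$ as in Section 3. Set

$$
\hat X_a=2Re_a,\quad\hat X_b=Re_b,\quad Z_0=\hat X_j=\kappa\nu,\quad M=\sum_i\hat X_i,\quad\delta=\kappa .
$$

Call the two components $L_0$ and $S_0$ according to their positions. For now, take $\beta=\sqrt D/\sin\alpha$, and put $\hat Y=\beta\nu$. Then $\beta\delta=\kappa|\hat Y|$.

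We have $\operatorname{rank}L_0=D$ and $\#\operatorname{supp}S_0=nD$, with $D/n\le1/g$. Together with $R\ge\kappa/\varepsilon$, this proves (b).

For $i=a,b$, we can write $\hat Y=\sqrt D\,(e_i\pm e_i'\cot\alpha)$. Here $\sqrt D\,\iota W=UV^T$ and $\iota W'\in T^\perp$. Likewise, $\sqrt D\,\iota\Sigma=\lambda\operatorname{sgn}(S_0)$ and $\iota\Sigma'\in\Omega^\perp$. By (19),

$$
\|\mathcal P_{T^\perp}\hat Y\|=\frac{\cot\alpha}{\Lambda_L}<\frac12,\qquad\|\mathcal P_{\Omega^\perp}\hat Y\|_\infty=\frac{\lambda\cot\alpha}{\Lambda_S}<\frac\lambda2 .
$$

Next, let $X\in T\cap\Omega$. It vanishes on the padding, and its blocks have the form $X_{il}=\tilde U_iA_l+B_i\tilde V_l^T$. They vanish whenever $N_{il}=1$. For such a pair, putting $C_l=A_l\tilde V_l$ gives

$$
B_i=-\tilde U_iC_l,\qquad A_l=C_l\tilde V_l^T .
$$

Any two hyperplanes share a point, so all the $C_l$ are equal. Every point lies on a hyperplane, so all blocks of $X$ vanish. Thus $(L_0,S_0)$ is certified.

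It follows that $(L_0,S_0,Z_0,\hat Y)$ is a KKT point. Any other solution forms a KKT point with $\hat Y$ as well. The strict certificate inequalities force $L\in T$ and $S\in\Omega$, and the ball forces $Z=Z_0$. Since $T\cap\Omega=\{0\}$, the solution is unique. This proves (a).

**D. The iterates.** Put $x_i^k=X_i^k-\hat X_i$ and $y^k=Y^k/\beta-\nu$. The zero starting point becomes (13). With $w_i^k$ as in (10), the update of block $i$ is

$$
X_i^k=\operatorname{prox}_{f_i/\beta}(\hat X_i+\nu+w_i^k).
$$

For $i=j$, this is exactly $x_j^k=G_j(w_j^k)$.

For $i=a,b$, (18) shows that the proximal map soft-thresholds the $e_i$ coordinate by $\sin\alpha$. By (19), it soft-thresholds the $e_i'$ coordinate by at least $3R$. Suppose that $|w_i^k|<|\hat X_i|$. Then the first coordinate of the argument exceeds $\sin\alpha$, and the second has modulus at most $2R+1\le3R$. Hence $x_i^k=G_i(w_i^k)$.

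Lemma 4 supplies these bounds along the orbit of (10). By induction over the updates, ADM follows that orbit forever. By the same lemma, $(L^k,S^k)$ does not converge.

Finally, multiplying $M$ and $\delta$ by a positive number and dividing $\beta$ by the same number only rescales the primal iterates. So $\beta$ can be given the prescribed value. $\square$

## 5. Numerical Results

In this section, we evaluate the closed formula (12); no simulation is involved. If $\mathcal D<0$, then (11) has a root outside the closed unit disc. The linearized problem then diverges from almost every starting point, whichever block is the strongly convex one. Table 1 lists ranges of $\kappa=\beta/\mu$ on which this happens, rounded inward.

**Table 1.** Penalties for which the planar linear example diverges.

| Cosine $\gamma$ between the two lines | Range of $\beta/\mu$ with $\mathcal D<0$ |
|---|---|
| $0.99$ | $[7.32,\ 12.16]$ |
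| $0.999$ | $[4.13,\ 215]$ |
| $0.9999$ | $[4.02,\ 2215]$ |

The left endpoint approaches $4$ as the lines become parallel, in agreement with Theorem 1.

## 6. Conclusions

For three-block ADM with one $\mu$-strongly convex block, the penalties that guarantee convergence on every problem with a KKT point are exactly $0<\beta\le4\mu$. For stable principal component pursuit, the ratio $\beta\delta/\|\hat Y\|_F$ plays the role of $\beta/\mu$. The method converges globally when this ratio is at most $2$ and locally when it is below $4$. Above $4$, it can fail from the zero starting point under the hypotheses of [4].

We have not decided global convergence for ratios in $(2,4]$. The instances of Theorem 3 are very large and have $\|\mathcal P_T\mathcal P_\Omega\|$ close to $1$, so they say nothing about the random model of [1,2]. Problems with three or more structured components in addition to the noise are not covered.
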